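# Support Vector Machines Can Rank Large Scale Imbalanced Data Backwards: The Asymptotic Form of the Decision Values

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the ranking produced by a Gaussian Support Vector Machine (SVM) on large scale data with overlapping classes. The decision values tend to $-1$ wherever the negative class is the majority, so the rank of a rare positive sample depends on a vanishing remainder. We have two results. Firstly, we find the form of this remainder for smooth one-dimensional data with finitely many class boundaries. It is a shifted cosine wave of size $(\log\log n/\log n)^3$, and its envelope is explicit up to a polynomial of bounded degree. Secondly, we show that this wave can reverse the correct order. For every $\varepsilon>0$ there is a smooth imbalanced distribution on which a linear score has area under the ROC curve (AUC) at least $1-\varepsilon$, while the SVM has asymptotic AUC at most $\varepsilon$. This holds for every fixed kernel width and penalty constant, although the SVM attains the Bayes error.

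**Categories and Subject Descriptors:** I.5.2 [**Pattern Recognition**]: Design Methodology

**General Terms:** Theory

**Keywords:** Support Vector Machines, Imbalance, Average Precision, AUC, Gibbs Phenomenon

## 1. INTRODUCTION

In concept retrieval, an SVM is trained as a classifier and then used to sort samples by their decision values. This paper asks what order that sorting produces when the training set is very large.

### 1.1 Motivation

Yuan, Li and Zhang [17] introduced Support Cluster Machines to approximate the Gaussian SVM trained on a whole imbalanced data set. They observe that when the classes overlap, an SVM may label almost everything negative. They also measure every method by average precision (AP), which depends only on the order of the decision values.

These two facts leave something unexplained. In the region labelled negative, the decision values approach the constant $-1$, and a constant orders nothing. If most positives lie in that region, the AP is decided by the small error with which the SVM approximates $-1$. *What is this error, and in what order does it put the samples?*

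### 1.2 Our Results

1. We obtain the asymptotic form of the error for one-dimensional inputs (Theorem 1), and hence the limit laws of the decision value of a test sample (Theorem 2). The results concern the usual SVM, with offset and class weights, trained on a random sample.

2. We construct distributions with an increasing posterior probability on which the SVM ranks almost every positive below almost every negative (Theorem 3). Its AP is then an arbitrarily small fraction of that of a linear score.

To our knowledge, neither the form of the error nor the reversal has been established before.

### 1.3 Organization

Section 2 fixes the setting and Section 3 reviews earlier work. Section 4 states the asymptotic results, Section 5 applies them to a synthetic distribution, and Section 6 concludes. The proofs are in the Appendix.

## 2. PRELIMINARIES

### 2.1 Support Vector Machines

Let $(x_i,y_i)$ be independent copies of $(X,Y)\in I\times\{1,-1\}$, where $I=[-1,1]$. Fix $\gamma>0$, and let $\mathcal H$ be the reproducing kernel Hilbert space of $K(x,x')=e^{-\gamma(x-x')^2}$ on $\mathbb R$. Fix class weights $\tau_1=\tau>0$ and $\tau_{-1}=1$. The decision function $f_n=w+b$ is any solution of

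$$\min_{w\in\mathcal H,\ b\in\mathbb R}\ \frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\tau_{y_i}\bigl(1-y_i(w(x_i)+b)\bigr)_+ ,\qquad \lambda=\frac1{nC}. \tag{1}$$

The penalty $C$ may be constant. More generally, it may be any sequence with $\lambda\to0$ and $\log(1/\lambda)=O(\log n)$. We put

$$m=\frac{\log(1/\lambda)}{\log\log(1/\lambda)} .$$

The AUC of a score is the probability that a random positive outscores an independent random negative. Its AP is the integral of precision over recall. Both are computed under the true distribution.

### 2.2 The Gaussian Kernel

We use the following standard facts [14, 16].

- The functions $\sqrt{(2\gamma)^j/j!}\,x^je^{-\gamma x^2}$, $j\ge0$, are an orthonormal basis of $\mathcal H$. The restrictions of elements of $\mathcal H$ are dense in $C(I)$.
- $\mathcal H$ consists of the entire functions $h$, real on $\mathbb R$, for which the area integral $\int_{\mathbb C}|h(z)|^2e^{-4\gamma(\operatorname{Im}z)^2}$ is finite. This integral and $\int_{\mathbb R}|\hat h(\xi)|^2e^{\xi^2/4\gamma}d\xi$ are both constant multiples of $\|h\|^2$.
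- For real $x$, differentiating the kernel gives $|h^{(j)}(x)|\le\|h\|\sqrt{(4\gamma)^jj!}$.

### 2.3 The Data

Define weighted class densities by

$$p(x)\,dx=\tau\,P(X\in dx,Y=1),\qquad q(x)\,dx=P(X\in dx,Y=-1).$$

We assume that $p,q\in C^1(I)$ are positive, and that $p-q$ has $k\ge1$ zeros $a_1,\dots,a_k$, all simple and all in $(-1,1)$. Put

$$f^*=\operatorname{sign}(p-q),\qquad M=\max(p,q),\qquad \rho=\frac{\min(p,q)}{\max(p,q)},$$

$$\omega(x)=\prod_{i=1}^k(x-a_i),\qquad \Omega=(-1,1)\setminus\{a_1,\dots,a_k\}.$$

The error we study is $g_n=1-f^*f_n$. Where $p<q$, we have $f_n=-1+g_n$.

## 3. THE EFFECTS OF SCALE AND IMBALANCE ON DECISION VALUES

### 3.1 Large Samples

Lin [7] showed that $f^*$ minimizes the expected hinge loss, and the consistency of SVMs is well understood [14]. Steinwart [13] proved that, under suitable regularization, the fraction of support vectors of a Gaussian SVM tends to twice the Bayes error. Bartlett and Tewari [2] related such sparseness to the inability to estimate posterior probabilities. These results describe the limit $f^*$ and the number of margin violations. Ranking depends on the relative size of $g_n$ at different points, which they do not give.

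The oscillation of $g_n$ is a Gibbs phenomenon. Moskona, Petrushev and Saff [12] studied the overshoot near a jump in best $L^1$ trigonometric approximation. Beurling's majorant of the sign function [15] has error asymptotic to $\sin^2(\pi x)/(\pi x)^2$, and is the model for our formula with constant weights and $\rho\to0$. Lippert and Rifkin [8] connect Gaussian kernel machines with polynomials in a different limit.

Our proof borrows the exponential transform from the Markov moment problem [6] and the viewpoint of high-pass signals from Logan [9]. Identifying local limits as entire functions of exponential type follows Lubinsky [10].

### 3.2 Imbalance and Ranking

Minimizing the logistic loss, or any strongly proper loss, controls the AUC [5, 1]. The hinge loss is not proper, and even its pairwise version is inconsistent for the AUC [4]. Severe imbalance can also destroy the slope consistency of linear SVMs [3]. On the other hand, SVM scores often have good AUC in practice, and Lyu and Ying [11] explain this by relating the SVM objective to an AUC bound.

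Failure to be optimal leaves room for the score to be a noisy version of the correct order. We show that it can be almost the opposite order.

## 4. THE FORM OF THE DECISION VALUES

### 4.1 Theoretical Analysis

For a polynomial $Q$, a point $x\in\Omega$ and a phase $\phi$, define

$$Z_Q(x,\phi)=\frac{Q(x)}{\omega(x)^2\sqrt{1-x^2}}\cdot\frac{\cos\phi-\cos\pi\rho(x)}{M(x)\sin\pi\rho(x)} . \tag{2}$$

Let $\mathcal Q$ be the set of nonzero polynomials of degree at most $2k$ that are nonnegative on $I$ and whose coefficient of $x^{2k}$ is nonpositive.

**THEOREM 1.** *Almost surely, there are polynomials $Q_n$ in a compact subset of $\mathcal Q$ such that, for every compact $V\subset\Omega$ and every $R>0$,*

$$\sup_{x\in V}\ \min_\phi\ \sup_{|u|\le R}\left|\,m^3g_n\Bigl(x+\frac{u\sqrt{1-x^2}}m\Bigr)-Z_{Q_n}(x,\phi+u)\right|\longrightarrow0 .$$

The proof is in Appendices A to C. We do not identify the coefficients of $Q_n$ or claim that they converge. When $k=1$, however, every $Q\in\mathcal Q$ is concave, so

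$$\tfrac12(1-|x|)\max_IQ\le Q(x)\le\max_IQ\qquad(x\in I). \tag{3}$$

The relative envelope is then known on $[-1/2,1/2]$ within a factor of four, for all distributions and parameters.

A test sample meets the wave at an asymptotically uniform phase. This gives the next theorem, proved in Appendix D.

**THEOREM 2.** *Let $(X,Y)$ be a test sample and let $U$ be independent and uniform on $[0,2\pi]$. For almost every training sequence, along every subsequence on which $Q_n\to Q$,*

$$\bigl(X,Y,m^3g_n(X)\bigr)\longrightarrow\bigl(X,Y,Z_Q(X,U)\bigr)\quad\text{in distribution.}$$

### 4.2 Rare Positives

Where $p\ll q$, we have $M\sin\pi\rho\sim\pi p$ and $\cos\pi\rho\sim1$. To leading order in $\rho$, formula (2) says that the decision value is

$$-1-\frac{Q_n(x)}{\pi m^3\sqrt{1-x^2}}\cdot\frac{1-\cos U}{\omega(x)^2\,p(x)} . \tag{4}$$

The correct ranking is by $p/q$, but the local value of $q$ does not appear in (4). Moreover, the wave lies almost entirely below $-1$. For equal values of $p$, the factor $\omega^{-2}$ therefore gives *lower* scores to samples closer to the positive region.

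## 5. A SYNTHETIC DATA SET

Take $\tau=1$ and a small $\delta>0$. Let $V_1=[-2\delta,-\delta]$ and $V_2=[-1/2,-1/4]$. Choose a smooth positive function $\beta$ on $I$ with $\beta'>0$ and $\beta(0)=1$, and a smooth positive $q$, with the values in Table 1. Put $p=\beta q$. We choose $q$ so small elsewhere that $p+q$ has integral at most $\delta^3$ outside $V_1\cup V_2$. Finally, we normalize the total mass, which multiplies $p$ and $q$ by a number between $1$ and $4$.

**Table 1: The distribution before normalization.**

| Region | Odds $\beta$ | $q$ | Positive mass | Negative mass |
|---|---|---|---|---|
| $V_1$ | in $[\delta,2\delta]$ | $\delta^{-1/2}$ | $\asymp\delta^{3/2}$ | $\delta^{1/2}$ |
| $V_2$ | in $[\delta^2,2\delta^2]$ | $1$ | $\asymp\delta^2$ | $1/4$ |

The posterior probability increases with $x$, and the only class boundary is at $0$. Almost all positives are in $V_1$ and almost all negatives are in $V_2$.

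**THEOREM 3.** *For small $\delta$, the score $x$ has $\mathrm{AUC}\ge1-O(\delta^{1/2})$ and $\mathrm{AP}\ge\delta/2$. For every $\gamma>0$ and every penalty allowed in Section 2.1, almost surely the error rate of the SVM tends to the Bayes error, and*

$$\limsup_{n\to\infty}\mathrm{AUC}(f_n)=O(\delta^{1/4}),\qquad \limsup_{n\to\infty}\mathrm{AP}(f_n)=O(\delta^{5/4}).$$

*The implied constants are absolute.*

The proof is in Appendix E. Placing the distribution on a line segment gives the same result in any input dimension.

Tuning the ratio of the two penalties, as discussed in [17], repairs this example. With $\tau=P(Y=-1)/P(Y=1)$, the weighted class boundary lies between $V_2$ and $V_1$. Theorem 1 then gives $f_n\to1$ on $V_1$ and $f_n\to-1$ on $V_2$, so the asymptotic AUC is $1-O(\delta^{1/2})$.

## 6. CONCLUSIONS

Within a region of constant predicted label, a Gaussian SVM orders the samples by an oscillation generated at the class boundaries. We have described this oscillation and shown that it can reverse the ranking. Thus a faithful approximation of the whole-data SVM need not be a good retrieval method.

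Our analysis has limits. It treats one-dimensional inputs and a fixed kernel width. It requires at least one class boundary, so the case $p<q$ everywhere is not covered. It also gives no estimate of the sample size at which the reversal appears.

# APPENDIX

## A. GLOBAL ESTIMATES

By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, almost surely the following holds for all large $n$: the empirical and true probabilities of every set $V\times\{y\}$, with $V$ an interval or a point, differ by at most $n^{-2/5}$. We fix such a training sequence, take $n$ large, and write $f=f_n$ and $g=g_n$.

A quantity is *negligible* if it is $O(m^{-j})$ for every $j$, and $\approx$ denotes equality up to a negligible term. Positive powers of $\lambda$ and of $1/n$ are negligible. For fixed $c>0$, we have $\lfloor cm\rfloor!=\lambda^{-c+o(1)}$ and $e^{O(m)}=\lambda^{o(1)}$. For a function $h$ on $I$, put $\tilde h(\theta)=h(\cos\theta)$. The *spectrum* of a bounded function on $\mathbb R$ is the support of its distributional Fourier transform.

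The pointwise excess loss is

$$\begin{aligned}\ell(x,t)&=p(1-t)_++q(1+t)_+-2\min(p,q)\\&=\min(p,q)\,(|t|-1)_++|p-q|\,(1-f^*t)_+ .\end{aligned}$$

Define

$$r(x)=\ell(x,f(x)),\qquad E=\int_Ir,\qquad v(x)=(\partial_x\ell)(x,f(x)),$$

$$s=q\,\mathbf 1\{f>-1\}-p\,\mathbf 1\{f<1\}.$$

Then $s(x)$ is a subgradient of $\ell(x,\cdot)$ at $f(x)$. The function $r$ is Lipschitz, with $r'=f's+v$ almost everywhere.

Let $I_i$ be the part of $I$ whose nearest class boundary is $a_i$. Since the zeros of $p-q$ are simple, there are constants $c_0,c_1>0$ such that, on $I_i\setminus\{a_i\}$,

$$\ell\ge c_0|x-a_i|\,|t-f^*|,\qquad -c_1|x-a_i|\,\ell\le(x-a_i)\,\partial_x\ell\le c_1\ell . \tag{5}$$

The last two inequalities follow by checking them for the coefficients $\min(p,q)$ and $|p-q|$.

**LEMMA 1.** *Fix $\epsilon\in(0,1)$.*

*(i) If $f=\sum_jb_jx^j$, then $\sum_{j>(1+\epsilon)m}j^l|b_j|\approx0$ for every fixed $l$.*

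*(ii) On $I$, $f=O(m^2)$, and each derivative of $f$ is at most $m^{O(1)}$ in absolute value.*

*(iii) If $h\in\mathcal H$, $c\in\mathbb R$ and $\|h+c\|_{C^1(I)}\le m^{O(1)}$, then $\int_I(h+c)s\approx-\lambda\langle w,h\rangle$.*

*(iv) $\int_ITs\approx0$, uniformly over polynomials $T$ of degree at most $(1-\epsilon)m$ with $|T|\le1$ on $I$.*

*Proof.* (i) Comparing with the zero function in (1) shows that the empirical loss is $O(1)$ and $\|w\|=O(\lambda^{-1/2})$. For $j\ge1$ we have $|b_j|\le\|w\|\sqrt{(4\gamma)^j/j!}$. The sum is therefore at most $\lambda^{\epsilon/2-o(1)}$.

(ii) Let $L=\max_I|f|$, and suppose $L\ge1$. By (i) and Markov's polynomial inequality, $|f'|\le5m^2L$ on $I$. So $f$ has constant sign and $|f|\ge L/2$ on an interval of length $1/(10m^2)$. This interval contains at least $cn/m^2$ samples of the opposite label. Since the empirical loss is bounded, $L=O(m^2)$. The derivative bounds follow from (i) and Markov's inequality.

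(iii) By density, some fixed element of $\mathcal H$ has smaller expected loss than both constants $\pm1$. Comparing with it in (1) shows that $\max_I|f-1|$ and $\max_I|f+1|$ are bounded away from zero. The bounds above give $f=O(\lambda^{-1/2})$ on $|z|\le5$. Apply Jensen's formula, with radii $2$ and $4$, at a maximizer of $|f\mp1|$ in $I$. It shows that $f=\pm1$ has $O(\log n)$ solutions in $I$.

Let $\alpha_i$ be the Lagrange multipliers of the SVM and put $\nu=-(nC)^{-1}\sum_iy_i\alpha_i\delta_{x_i}$. The KKT conditions give $\int(h+c)\,d\nu=-\lambda\langle w,h\rangle$. They also give $0\le\alpha_i/C\le\tau_{y_i}$, with $\alpha_i/C=\tau_{y_i}\mathbf 1\{y_if(x_i)<1\}$ unless $y_if(x_i)=1$. Split $I$ at the solutions of $f=\pm1$. The distribution functions of $\nu$ and $s\,dx$ then differ by $O(n^{-2/5}\log n)$, and integration by parts proves (iii).

(iv) Let $T_0$ be the Taylor polynomial of $e^{\gamma x^2}$ of order $\lfloor\epsilon m/2\rfloor$. Then $h=e^{-\gamma x^2}T_0T\approx T$ on $I$. The polynomial $T_0T$ is bounded on $I$ and has degree at most $(1-\epsilon/2)m$, so its coefficients are $e^{O(m)}$. The orthonormal basis gives $\|h\|\le\lambda^{-1/2+\epsilon/4-o(1)}$. Now apply (iii). ∎

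Fix real even Schwartz functions $\varphi_0$ and $\varphi_1$. We require $\hat\varphi_0=1$ on $[-2,2]$. We require that $\varphi_1\ge0$, that $\int\varphi_1=1$, and that $\hat\varphi_1$ is supported in $[-1/2,1/2]$. Lemma 1(i) gives

$$\tilde f(\theta)\approx\int_{\mathbb R}\tilde f(\theta-u/m)\varphi_0(u)\,du \tag{6}$$

uniformly in $\theta$, and likewise for each derivative.

**LEMMA 2.** *(i) $E\asymp m^{-2}$.*

*(ii) For every neighborhood $V$ of $\{a_1,\dots,a_k\}$, $\ \lambda\|w\|^2+\int_{I\setminus V}r=o(E)$.*

*(iii) On compact subsets of $\Omega$, $g=O(mE)=o(1)$.*

*Proof.* Suppose $P$ is bounded by $m^{O(1)}$ on $I$ and is within negligible uniform distance of a polynomial of degree at most $(1-\epsilon)m$. Convexity and Lemma 1(iii),(iv) give

$$\int_I\ell(x,P(x))\,dx-E\ \ge\ \int_Is(P-f)\ \approx\ \lambda\|w\|^2 . \tag{7}$$

(i) Take $\tilde P(\theta)=\int\tilde f^*(\theta-u/m)\varphi_1(u)\,du$. Then $P$ is a polynomial of degree at most $m/2$ with $|P|\le1$ on $I$. On $I_i$ we have $|P-f^*|=O((1+m|x-a_i|)^{-3})$. Thus (7) gives $E=O(m^{-2})$.

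For the lower bound, put $\vartheta_i=\arccos a_i$. Choose an odd Schwartz function $\varphi$ with $\hat\varphi=0$ on $[-2,2]$ and $\int\operatorname{sign}(u)\varphi(u)\,du=1$. By Lemma 1(i),

$$\Bigl|\int(\tilde f-\tilde f^*)(\vartheta_1+u/m)\,\varphi(u)\,du\Bigr|\to1 .$$

For small fixed $c$, the range $|u|>cm$ contributes negligibly. The rest is $O(m^2E)$, by (5) and $\varphi(u)=O(|u|)$.

(ii) We may assume that $V$ is a union of small disjoint intervals around the $a_i$. Choose smooth cutoffs $0\le\chi_i\le1$ on $[0,\pi]$, equal to $1$ near $\vartheta_i$ and supported in the preimages of these intervals. For small $\epsilon$, put $\psi_i(\theta)=\vartheta_i+(1-4\epsilon)(\theta-\vartheta_i)$ and

$$\tilde P=\sum_i\chi_i\cdot(\tilde f\circ\psi_i)+\Bigl(1-\sum_i\chi_i\Bigr)\tilde f^* ,$$

extended evenly and periodically.

The last term is a fixed smooth function. Up to a negligible error, $\tilde f\circ\psi_i$ is a sum of $O(m)$ exponentials with coefficients $O(m^2)$ and frequencies of modulus at most $(1-3\epsilon)m$. Since $\hat\chi_i$ decays rapidly, the Fourier series of $\tilde P$ beyond $(1-\epsilon)m$ is negligible. So (7) applies.

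On the $i$th interval, the map $x\mapsto x'=\cos\psi_i(\arccos x)$ moves points toward its fixed point $a_i$ and has derivative $1+O(\epsilon)$. By (5), $\ell(x,t)\le(1+O(\epsilon))\ell(x',t)$. Convexity, $\ell(x,f^*(x))=0$ and a change of variables give

$$\int_I\ell(x,P(x))\,dx\le(1+O(\epsilon))\int_Vr .$$

Insert this in (7) and divide by $E$. Then let $n\to\infty$, followed by $\epsilon\to0$.

(iii) On a slightly larger compact set, $f^*$ is locally constant and $|g|=O(r)$. Apply (6). The contribution from outside the larger set is negligible. ∎

We now introduce

$$J_i=\int_{I_i}v,\qquad D_i=\int_{I_i}\bigl(r+(x-a_i)v\bigr),\qquad N=E+\sum_i|J_i| .$$

By (5) and Lemma 2(ii),

$$D_i=O(E),\qquad \sum_iD_i\ge(1-o(1))E . \tag{8}$$

**LEMMA 3.** *We have*

$$r(1)-r(-1)\approx\sum_iJ_i, \tag{9}$$

$$r(1)+r(-1)+\frac{\lambda\|w'\|^2}{4\gamma}=\sum_i(D_i+a_iJ_i)+o(E). \tag{10}$$

*In particular, $r(\pm1)=O(N)$. Uniformly over $t\in I$ with $f'(t)=0$,*

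$$\int_I\frac{f'(x)s(x)}{x-t}\,dx=o(N). \tag{11}$$

*Proof.* The function $w$ is a finite sum of Gaussians, so $w'$ and $xw'$ belong to $\mathcal H$. The Fourier transform of $xw'$ is $-(\xi\hat w)'$. The Fourier form of the norm and integration by parts give

$$\langle w,w'\rangle=0,\qquad\langle w,xw'\rangle=\frac{\|w'\|^2}{4\gamma}-\frac{\|w\|^2}2 .$$

Apply Lemma 1(iii) to $w'$ and $xw'$, and substitute $f's=r'-v$. Together with Lemma 2(ii), this gives (9) and (10). All terms on the left of (10) are nonnegative, so each is $O(N)$.

If $w'(t)=0$, then $h(z)=w'(z)/(z-t)$ is entire. We have $|h|\le|w'|$ for $|z|\ge2$, and $h=O(\|w'\|)$ for $|z|\le2$ by the maximum principle. The area form of the norm gives $h\in\mathcal H$ and $\|h\|=O(\|w'\|)$. Hence $\lambda\|w\|\|h\|=o(N)$. Also $\|h\|_{C^1(I)}\le m^{O(1)}$ by Lemma 1(ii). Thus Lemma 1(iii) gives (11). ∎

## B. THE LOCAL WAVE

Lemma 1 says that $f$ has essentially no frequencies above $m$, while $s$ has essentially none below $m$. These conditions force the local shape of $g$.

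**LEMMA 4.** *Let $0<\rho<1$. Let $G\not\equiv0$ be a bounded continuous real function on $\mathbb R$ with spectrum in $[-1,1]$. Suppose $\sigma=\mathbf 1\{G>0\}-\rho$ has no spectrum in $(-1,1)$. Then $G(u)=A(\cos(u+\phi)-\cos\pi\rho)$ for some $A>0$ and real $\phi$.*

*Proof.* Write $y=\operatorname{Im}z$. The function $G$ is entire, and $G,G'=O(e^{|y|})$. Choose a smooth real function $\chi$ that vanishes on $(-\infty,1/4]$ and equals $1$ on $[1/2,\infty)$. For $y>0$, define

$$S(z)=\int_{\mathbb R}\sigma(u)\Bigl[\frac i\pi\int_0^\infty\chi(\xi)e^{i\xi(z-u)}d\xi\Bigr]du .$$

The bracket is a Schwartz function of $u$. Its imaginary part differs from the Poisson kernel by an integrable function with spectrum in $[-1/2,1/2]$. So $S$ is holomorphic and $\operatorname{Im}S$ is the Poisson integral of $\sigma$.

On $y\ge1$, the function $S$ is bounded and its boundary values have spectrum in $[1,\infty)$. Hence $S=O(e^{-y})$ there. Since $\operatorname{Im}S$ is bounded, $S'=O(1/y)$, and so $S=O(\log(2/y))$ for $y\le1$.

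For $y\le1$ we also have $\operatorname{Im}G=O(y)$. It follows that

$$\operatorname{Im}(GS)=\operatorname{Re}G\,\operatorname{Im}S+\operatorname{Im}G\,\operatorname{Re}S$$

is a bounded harmonic function on $y>0$. Its boundary values are $G\sigma$, which is positive almost everywhere. So $\operatorname{Im}(GS)>0$, and $S$ has no zeros. By Harnack's inequality, $\operatorname{Im}(GS)(iy)\ge c/y$ for $y\ge1$. Thus $\log|S(iy)|=-y+O(\log y)$ as $y\to\infty$.

Map the strip $-\rho<\operatorname{Im}\zeta<1-\rho$ conformally onto the unit disc by a map $\Psi$ with $\Psi(0)=0$. The upper edge has harmonic measure $\rho$ from $0$, so we may take its image to be the arc of arguments in $(-\pi\rho,\pi\rho)$. The function $\Theta=\Psi\circ S$ has no zeros.

Moreover, $|\Theta(z)|\to1$ as $z$ approaches any real point. Indeed, the jumps of $\sigma$ are isolated. Away from them, $S$ tends to an edge of the strip. At a jump, $S$ has a logarithmic singularity and $|\operatorname{Re}S|\to\infty$.

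Thus $-\log|\Theta|$ is a positive harmonic function that vanishes continuously on $\mathbb R$. It must equal $cy$, and the decay of $S(iy)$ gives $c=1$. Therefore $\Theta(z)=e^{i(z+\phi)}$.

Taking boundary values, we see that away from its zeros $G$ has the sign of $G_0(u)=\cos(u+\phi)-\cos\pi\rho$. The zeros of $G_0$ are real and simple, so $G/G_0$ is entire. Outside small discs around those zeros, $|G_0|\ge ce^{|y|}$. By the maximum principle $G/G_0$ is bounded, so it is a positive constant. ∎

The amplitude is determined by (11). Define

$$F_n^d(t)=\frac{r(1)}{1-t}+\frac{r(-1)}{1+t}+\int_{x\in I,\ |x-t|>d}\Bigl(\frac{r(x)}{(x-t)^2}+\frac{v(x)}{t-x}\Bigr)dx .$$

**LEMMA 5.** *Let $x_n\to x_0\in\Omega$, and put $\kappa_n=m/\sqrt{1-x_n^2}$, $\rho_0=\rho(x_0)$ and $M_0=M(x_0)$. Suppose $A_n>0$ and $0<d_n\le\frac12\operatorname{dist}(x_n,\partial\Omega)$ satisfy*

$$md_n\to\infty,\qquad N=O(mA_nd_n^2),\qquad \sup_{|x-x_n|\le d_n}|g(x)|=O(A_n).$$

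*Then, along a subsequence, there are $A\ge0$, a phase $\phi$ and points $t_n=x_n+O(1/m)$ such that*

$$\frac{g(x_n+u/\kappa_n)}{A_n}\to A\bigl(\cos(u+\phi)-\cos\pi\rho_0\bigr)\quad\text{in }C^2_{\rm loc}(\mathbb R), \tag{12}$$

$$\frac{F_n^{d_n/2}(t_n)}{\kappa_nA_n}\to AM_0\sin\pi\rho_0 . \tag{13}$$

*Proof.* Put $\theta_n=\arccos x_n$ and $y_0=f^*(x_0)$. With $\theta=\theta_n-u/m$, define for all real $u$

$$G_n(u)=\frac{1-y_0\tilde f(\theta)}{A_n},\qquad \sigma_n(u)=-\frac{y_0\,\tilde s(\theta)\,|\sin\theta|}{M_0\sin\theta_n}.$$

*The shape.* The hypotheses and Lemma 2(i) give $A_n\ge cm^{-3}$. For $|u|\le md_n$ we have $G_n=O(1)$. For $md_n<|u|\le cm$, with $c$ small, Lemma 2(iii) gives $G_n=O(mE/A_n)=O(m^2d_n^2)=O(u^2)$. Everywhere, $G_n=O(m^5)$. Hence $G_n=O((1+|u|)^5)$ uniformly in $n$.

By (6), $G_n-G_n*\varphi_0\to0$ with all derivatives. So a subsequence of $G_n$ converges, in $C^2_{\rm loc}$ and as tempered distributions, to a bounded function $G$. By Lemma 1(i), its spectrum lies in $[-1,1]$.

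The $j$th Fourier coefficient of $\tilde s(\theta)|\sin\theta|$ is $\pi^{-1}\int_IsT_{|j|}$, where $T_j$ is the Chebyshev polynomial. By Lemma 1(iv), $\int\sigma_n\varphi\to0$ for every Schwartz function $\varphi$ with $\hat\varphi$ supported in $(-1,1)$. The $\sigma_n$ are uniformly bounded. Since $g\to0$ near $x_0$,

$$\sigma_n=\mathbf 1\{G_n>0\}-\rho_0+o(1)\quad\text{locally uniformly.} \tag{14}$$

If $G\not\equiv0$, then $\sigma_n\to\sigma=\mathbf 1\{G>0\}-\rho_0$ almost everywhere, and Lemma 4 applies. If $G\equiv0$, take $A=0$. The change of variable $u\mapsto m(\theta_n-\arccos(x_n+u/\kappa_n))$ tends to the identity in $C^2_{\rm loc}$. This proves (12).

*A critical point.* For any fixed $L$, we have $\int\sigma_n(u)\varphi_1(u\pm2L)\,du\to0$. Take $L$ so large that almost all the mass of $\varphi_1\ge0$ lies in $[-L,L]$. By (14), for large $n$ the function $G_n$ must vanish somewhere in each of $[-3L,-L]$ and $[L,3L]$. Rolle's theorem gives $t_n=x_n+O(1/m)$ with $f'(t_n)=0$.

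Pass to a subsequence on which $\kappa_n(t_n-x_n)$ converges, and recenter $u$ at $t_n$. The limit in (12) now has a critical point at $0$, so it becomes $G(u)=A(\pm\cos u-\cos\pi\rho_0)$.

*The amplitude.* Split the integral in (11), with $t=t_n$, at $|x-t_n|=R/\kappa_n$. By the $C^2$ convergence, the inner part divided by $\kappa_nA_n$ tends to $0$ if $A=0$. If $A>0$, it tends to

$$M_0\int_{-R}^R\frac{G'(u)\sigma(u)}u\,du .$$

We use the identity $\sum_{j\in\mathbb Z}\frac{\sin u}{u+2\pi j}=\frac{1+\cos u}2$, with symmetric summation. As $R\to\infty$, the last integral expression tends to

$$\mp\frac{AM_0}2\int_{-\pi}^{\pi}(1+\cos u)\sigma(u)\,du=-AM_0\sin\pi\rho_0 .$$

In the outer part, substitute $f's=r'-v$ and integrate the term with $r'$ by parts. On $|x-t_n|\le d_n/2$, both $r$ and $v$ are $O(A_n)$. So the two inner boundary terms and the integral over $R/\kappa_n<|x-t_n|\le d_n/2$ are $O(\kappa_nA_n/R)$. What remains is exactly $F_n^{d_n/2}(t_n)$.

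By (11), the two parts sum to $o(N)=o(\kappa_nA_n)$. Letting $n\to\infty$ and then $R\to\infty$ proves (13). ∎

## C. PROOF OF THEOREM 1

Define the rational function

$$F_n(t)=\frac{r(1)}{1-t}+\frac{r(-1)}{1+t}+\sum_{i=1}^k\Bigl(\frac{D_i}{(t-a_i)^2}+\frac{J_i}{t-a_i}\Bigr).$$

Its coefficients are $O(N)$. Let $t$ range over a compact subset of $\Omega$, and let $d\le\frac12\operatorname{dist}(t,\partial\Omega)$. In the definition of $F_n^d$, write on $I_i$

$$\frac1{t-x}=\frac1{t-a_i}+\frac{x-a_i}{(t-a_i)(t-x)} .$$

By (5), $(x-a_i)v=O(r)$ on $I_i$, and $v=O(r)$ on $|x-t|\le d$. By Lemma 2(ii), the mass of $r$ concentrates at the points $a_i$. Therefore

$$F_n^d(t)=O(N/d^2),\qquad\text{and}\qquad F_n^d(t)=F_n(t)+o(E)\ \text{ for fixed }d. \tag{15}$$

*Step 1: $g=O(N/m)$ on compact subsets of $\Omega$.* Let $V\subset\Omega$ be a compact interval, and let $x_n$ maximize $|g(x)|\operatorname{dist}(x,\partial V)^2$ on $V$. Put $A_n=|g(x_n)|$ and $d_n=\frac12\operatorname{dist}(x_n,\partial V)$. Since $V$ is arbitrary, it suffices to show that $mA_nd_n^2/N$ is bounded.

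Suppose it tends to infinity along a subsequence, on which we may assume that $x_n$ converges. Lemma 2(iii) gives $A_n=O(mN)$, so $md_n\to\infty$. Maximality gives $|g|\le4A_n$ on $|x-x_n|\le d_n$. Thus Lemma 5 applies, and (13) and (15) force $A=0$. But the left side of (12) has modulus $1$ at $u=0$, a contradiction.

*Step 2: the envelope.* Given any sequence $x_n\to x_0\in\Omega$, Step 1 lets us apply Lemma 5 with $A_n=N/m$ and a small fixed $d_n$. By (13) and (15), every subsequence has a further subsequence on which, locally uniformly in $u$,

$$g(x_n+u/\kappa_n)=\frac{F_n(x_0)\sqrt{1-x_0^2}}{m}\cdot\frac{\cos(u+\phi)-\cos\pi\rho_0}{M_0\sin\pi\rho_0}+o(N/m). \tag{16}$$

Since $A\ge0$ in Lemma 5, we also have $\liminf F_n(x_0)/N\ge0$ for every $x_0\in\Omega$.

*Step 3: $N=O(E)$.* Otherwise $E/N\to0$ along a subsequence. By (8), a further subsequence of $F_n/N$ converges to a rational function with no double poles. The absolute values of its residues at the $a_i$ sum to $1$. It therefore changes sign at some $a_i$, which contradicts Step 2. Hence $N\asymp m^{-2}$.

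*Step 4: the polynomial.* Put $P_n(t)=m^2(1-t^2)\omega(t)^2F_n(t)$. This is a polynomial of degree at most $2k+1$ with bounded coefficients. By (9) and (10), the coefficients of $t^{-1}$ and $t^{-2}$ in the expansion of $F_n$ at infinity are

$$\sum_iJ_i-r(1)+r(-1)\approx0,$$

$$\sum_i(D_i+a_iJ_i)-r(1)-r(-1)=\frac{\lambda\|w'\|^2}{4\gamma}+o(E).$$

So every limit point of $P_n$ has degree at most $2k$ and a nonpositive coefficient of $t^{2k}$. It is nonnegative on $I$ by Step 2. It is nonzero by (8), because $P_n(a_i)=m^2(1-a_i^2)\omega'(a_i)^2D_i$.

The limit points thus form a compact subset of $\mathcal Q$. Let $Q_n$ be one nearest to $P_n$, so that $P_n-Q_n\to0$. Then (16) becomes

$$m^3g(x_n+u/\kappa_n)=Z_{Q_n}(x_n,\phi+u)+o(1).$$

If the uniform statement of the theorem failed, some convergent subsequence of points $x_n\in V$ would contradict this. ∎

## D. PROOF OF THEOREM 2

Take a bounded Lipschitz test function of $(x,y,z)$ and a compact interval $V\subset\Omega$. Cover $V$ by consecutive intervals of the form $[x,\,x+2\pi\sqrt{1-x^2}/m]$, leaving a remainder of length $O(1/m)$.

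By Theorem 1, on each of these intervals $m^3g_n$ is uniformly within $o(1)$ of one full period of $Z_Q(x,\cdot)$, traversed at constant speed. The class densities vary by $o(1)$ on each interval. Summing, the expectation of the test function over $\{X\in V\}$ converges to the corresponding expectation for $(X,Y,Z_Q(X,U))$. Finite disjoint unions of such $V$ have probability arbitrarily close to $1$. ∎

## E. PROOF OF THEOREM 3

By Table 1, a positive sample lies in $V_1$ and a negative sample lies in $V_2$, each with probability $1-O(\delta^{1/2})$. This gives the AUC of the score $x$. Since $\beta$ increases, the precision of this score is at least $\delta/(1+\delta)$ at every threshold in $V_1$. So its AP is at least $\delta/2$.

The excess error rate of the SVM is at most $E$, because $\ell(x,t)\ge|p-q|$ whenever $f^*(x)t\le0$. It tends to zero by Lemma 2.

*The AUC.* By compactness, it suffices to consider a subsequence on which $Q_n\to Q\in\mathcal Q$. Put $Q_{\max}=\max_IQ$. On $V_1\cup V_2$ we have $\omega(x)=x$, $\rho\le2\delta$ and $2p\le M\sin\pi\rho\le\pi p$. By (3),

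$$Z_Q(x,U)=\frac{Q_{\max}\,c(x)}{x^2p(x)}\bigl(\cos U-\cos\pi\rho(x)\bigr),$$

where $c(x)$ lies between two positive absolute constants.

On $V_2$ we have $x^2p\asymp\delta^2$, so $Z_Q\ge-c_2Q_{\max}\delta^{-2}$ for an absolute constant $c_2$. On $V_1$ we have $x^2p\asymp\delta^{5/2}$ and $\cos\pi\rho=1-O(\delta^2)$. Hence $Z_Q<-c_2Q_{\max}\delta^{-2}$ on $V_1$ whenever $1-\cos U>c_3\delta^{1/2}$, for a large absolute constant $c_3$. This condition fails with probability $O(\delta^{1/4})$.

Apply Theorem 2 to an independent positive sample $X^+$ and negative sample $X^-$. Consider the event that $X^+$ is interior to $V_1$, $X^-$ is interior to $V_2$, and $m^3g_n(X^+)<m^3g_n(X^-)$. These conditions define an open set, so the lower limit of the probability is at least $1-O(\delta^{1/4})$. Since $f_n=-1+g_n$ on both intervals, the AUC bound follows.

*The AP.* For large $n$, the function $f_n$ is analytic and nonconstant, so ties have probability zero. Let $\Pi(\xi)$ and $B(\xi)$ be its precision and false positive rate at recall $\xi$.

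The retrieved set has mass at least $\xi P(Y=1)\asymp\xi\delta^{3/2}$. The posterior probability is at most $2\delta$ outside a set of mass $O(\delta^3)$. Therefore

$$\Pi(\xi)\le2\delta+\min\{1,O(\delta^{3/2}/\xi)\}.$$

The function $B$ is nondecreasing and $\mathrm{AUC}=\int_0^1(1-B)$. So $B(\xi)\ge1/2$ for $\xi\ge2\,\mathrm{AUC}$, and there $\Pi(\xi)=O(\delta^{3/2})$. Integrating over $\xi$ gives

$$\mathrm{AP}(f_n)\le4\delta\,\mathrm{AUC}(f_n)+O\bigl(\delta^{3/2}\log(1/\delta)\bigr).$$

With the AUC bound, the upper limit is $O(\delta^{5/4})$. ∎
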